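# Realizable and Non-Realizable Information Bottleneck Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information bottleneck curve $S(R)$ of a pair of random variables on arbitrary alphabets is concave, nondecreasing, and lies between $0$ and $R$. We ask whether every function with these properties occurs. It does if, near almost every rate, it is affine or has a continuous negative second derivative. In particular, every piecewise analytic one occurs, and the source can be built from countably many independent bits. In general, the answer is no. If an information bottleneck curve starts with slope one and is strongly concave near the origin, then its derivative is Lipschitz on some interval there. This excludes certain functions that are of class $C^{1,\alpha}$ for all $\alpha<1$. The proof uses an existence theorem valid for every source: the supremum defining $S(R)$ is attained, except possibly on a terminal ray of positive slope. This exception does occur.

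## I. Introduction

The Information Bottleneck (IB) method [1] summarizes a source $(Y,X)$ by the function

$$
S_{\mathrm{IB}}(R)=\sup_{\substack{U:\ I(X;U)\le R\\ Y-X-U}} I(Y;U),\qquad R\ge 0. \tag{1}
$$

Let $\mathcal R_{\mathrm{IB}}$ be the set of pairs $(s,R)$ such that $I(X;U)\le R$ and $I(Y;U)\ge s$ for some $U$ satisfying the Markov chain $Y-X-U$. Pichler and Koliander [2] showed that, on arbitrary alphabets, the closure $\overline{\mathcal R_{\mathrm{IB}}}=\{(s,R):R\ge0,\ s\le S_{\mathrm{IB}}(R)\}$ is the achievable region of a block coding problem. Once all alphabets are admitted, it is natural to ask which regions arise in this way. Time sharing and data processing show that $S_{\mathrm{IB}}$ is concave, nondecreasing, and at most $R$. Is there any other constraint?

Earlier work starts from a source and describes its curve. Witsenhausen and Wyner [3] established the basic properties on finite alphabets and computed binary examples. Gaussian curves consist of analytic arcs [4], and the curve is piecewise linear if $Y$ is a function of $X$ [5]. Straight segments also occur for distributions of full support [6]. Phase transitions and their effect on the curve are studied in [7], [8]. We know of no earlier treatment of the inverse problem.

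We prove two results about it. First, a large class of functions, including all piecewise analytic ones obeying the three constraints above, can be realized exactly. Second, there is a further constraint, which some continuously differentiable concave functions violate. Curves of finite sources approximate these functions uniformly, so the constraint cannot be obtained by passing to the limit in an inequality between values of finite-alphabet curves.

The second result requires optimizers in (1). They exist on finite alphabets [3] and for Gaussian sources [4]. On general alphabets, [2] works with the closure of $\mathcal R_{\mathrm{IB}}$, and the recent treatment of sources with $I(X;Y)<\infty$ in [9] takes attainment as a hypothesis where it is needed. We show that $\mathcal R_{\mathrm{IB}}$ is closed unless $S_{\mathrm{IB}}$ ends in a ray of positive slope. The classical existence theorem of rate-distortion theory [10] uses a compactness assumption; here no assumption on the alphabets is required.

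## II. Main Results

Information is measured in bits, and $\log$ has base 2.

**Definition 1.** A *curve* is a concave nondecreasing function $S\colon[0,\infty)\to[0,\infty)$ with $S(R)\le R$. It is *realizable* if $S=S_{\mathrm{IB}}$ for some source $(Y,X)$ on arbitrary alphabets.

**Definition 2.** For a curve $S$ with right derivative $S'$, let

$$
\lambda_0=S'(0),\qquad \lambda_\infty=\lim_{R\to\infty}\frac{S(R)}R,\qquad R_\infty=\inf\{R\ge0:S'(R)=\lambda_\infty\},
$$

where $\inf\varnothing=\infty$. The *slope measure* of $S$ is the Borel measure on $(0,1]$ given by

$$
m_S(B)=\operatorname{Leb}\{R>0:S'(R)\in B\}.
$$

A straight segment of positive slope gives an atom of $m_S$. A smooth arc with $S''<0$ gives the density $1/|S''|$.

**Theorem 3.** *Let $S$ be a curve with*

$$
m_S(d\lambda)=\sum_j a_j\,\delta_{\eta_j}(d\lambda)+r(\lambda)\,d\lambda, \tag{2}
$$

*where the sum is countable, $a_j\in(0,\infty]$, and $r\colon(0,1)\to[0,\infty]$ is lower semicontinuous. Then $S$ is realized by a source consisting of countably many independent pairs $(Y_i,X_i)$, where $X_i$ is binary and $Y_i$ takes at most five values.*

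*In particular, this holds if almost every $R>0$ has a neighborhood on which $S$ is affine, or is $C^2$ with $S''<0$.*

Thus every piecewise analytic curve is realizable. There is also a source whose curve has a straight segment of every rational slope in $(0,1)$.

**Theorem 4.** *Let $S$ be realizable. Assume that $S(R)+cR^2/2$ is concave on $[0,R_0]$ for some $R_0>0$ and some $c>2(1-\lambda_0)$. Then $S'$ is Lipschitz on some nondegenerate subinterval of $[0,R_0]$.*

If $\lambda_0=1$, any $c>0$ is allowed.

**Corollary 5.**

*(i) There is a non-realizable curve that is strictly concave until it becomes constant and whose derivative is Hölder continuous of every order $\alpha<1$.*

*(ii) Let $r\colon(0,1)\to[0,\frac12]$ be measurable. A nonzero realizable curve with $m_S\le r(\lambda)\,d\lambda$ exists if and only if $r$ has positive essential infimum on some nondegenerate interval.*

By (ii), lower semicontinuity in Theorem 3 cannot be replaced by upper semicontinuity: take $r=\frac12\mathbb 1_K$ for a Cantor set $K\subset(0,1)$ of positive measure.

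**Theorem 6.** *Let $S=S_{\mathrm{IB}}$ for an arbitrary source. The supremum in (1) is attained if $\lambda_\infty=0$ or $R\le R_\infty$. Hence $\mathcal R_{\mathrm{IB}}$ is closed unless $\lambda_\infty>0$ and $R_\infty<\infty$. In particular, it is closed if $I(X;Y)<\infty$.*

*Conversely, every curve satisfying (2) with $\lambda_\infty>0$ and $R_\infty<\infty$ is realized by a source for which the supremum is attained at no $R>R_\infty$.*

*Remark 1.* Theorems 3 and 4 do not give a complete characterization of realizable curves. For example, they do not decide whether $m_S$ can be the Cantor distribution. Nor do they cover smooth curves whose second derivative vanishes exactly on a Cantor set of positive measure.

## III. Preliminaries

Mutual information is defined as a supremum over finite quantizations, as in [2], [11]. We freely use the chain rule, data processing, and the convergence $I(X^k;U)\uparrow I(X;U)$ for $X=(X_1,X_2,\dots)$ and $X^k=(X_1,\dots,X_k)$ [11]. The binary entropy function is denoted by $h$. A *representation* is a random variable $U$ with $Y-X-U$, and its *rate* is $I(X;U)$.

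**Lemma 7.** *For a curve $S$ and $\lambda\ge0$,*

$$
F(\lambda):=\sup_{R\ge0}\,[S(R)-\lambda R]=\int(\eta-\lambda)_+\,m_S(d\eta)\in[0,\infty].
$$

*The function $F$ determines $S$.*

*Proof.* Since $S'$ is nonincreasing, the supremum equals $\int_0^\infty(S'(R)-\lambda)_+\,dR$. Moreover, $S(R)=\min_{\lambda\ge0}[F(\lambda)+\lambda R]$, with the minimum attained at $\lambda=S'(R)$. ∎

For $S=S_{\mathrm{IB}}$, the number $F(\lambda)$ is the supremum of $I(Y;U)-\lambda I(X;U)$ over representations of finite rate.

**Definition 8.** A representation of finite rate that attains this supremum is *$\lambda$-optimal*. A source is *standard* if both alphabets are $\{0,1\}^{\mathbb N}$.

Finite-valued representations suffice to approach the supremum in (1). For a standard source, we will therefore only use representations on standard Borel spaces. The next lemma is proved in Appendix A. A related reduction by sufficient statistics appears in [9].

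**Lemma 9.** *For every source there is a standard source with the same curve, such that attainment in (1) at a given $R$ for the standard source implies attainment at $R$ for the original source.*

For a standard source, let $\mu$ be the law of $X$, let $\mu_Y$ be the law of $Y$, and let $W_x$ be the conditional law of $Y$ given $X=x$. Let $U$ be a representation of finite rate with law $\nu$. We write $f(x,u)$ and $g(y,u)$ for the densities of $(X,U)$ and $(Y,U)$ with respect to $\mu\times\nu$ and $\mu_Y\times\nu$. Then $\log f(X,U)$ and $\log g(Y,U)$ are integrable, with means $I(X;U)$ and $I(Y;U)$.

The following familiar bounds underlie the alternating algorithm of [1]. Both express the nonnegativity of divergence.

**Lemma 10.** *Let $\tilde U$ be a representation whose conditional law given $X=x$ is $\tilde f(x,u)\,\nu(du)$, for some probability measure $\nu$. Let $\tilde g$ be measurable, with each $\tilde g(\cdot,u)$ a probability density with respect to $\mu_Y$. If the negative part of $\log\tilde g(Y,\tilde U)$ is integrable, then*

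$$
I(X;\tilde U)\le \mathbb E\log\tilde f(X,\tilde U),\qquad I(Y;\tilde U)\ge \mathbb E\log\tilde g(Y,\tilde U).
$$

## IV. Proof of Theorem 3

We begin with two known facts about discrete sources. The first is a case of Mrs. Gerber's Lemma.

**Lemma 11** ([12])**.** *Let $X$ be binary and let $N\sim\mathrm{Bern}(\frac14)$ be independent of $(X,U)$. If $H(X|U)\ge h(q)$ with $q\in[0,\frac12]$, then $H(X\oplus N|U)\ge h(\frac14+\frac q2)$.*

The second is the usual tensorization argument (cf. [3]), applied to a countable product.

**Lemma 12.** *Let $(Y,X)$ consist of countably many independent pairs $(Y_i,X_i)$ on finite alphabets, with associated functions $F_i$. Then $F=\sum_iF_i$.*

*Proof.* Using independent representations for finitely many components gives $F\ge\sum_iF_i$. Conversely, let $U$ have finite rate and put $U_i=(U,X^{i-1})$. Then $Y_i-X_i-U_i$ and $Y^{i-1}-U_i-Y_i$. By independence and the chain rule,

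$$
I(X;U)=\sum_iI(X_i;U_i),\qquad I(Y;U)=\sum_iI(Y_i;U,Y^{i-1})\le\sum_iI(Y_i;U_i). \tag{3}
$$

Hence $F\le\sum_iF_i$. ∎

*Remark 2.* By Lemmas 7 and 12, it suffices to write $m_S$ as a countable sum of slope measures of binary sources. Erasure channels supply the atoms. They approximate any density weakly, but a sum of atoms never equals one. For an exact decomposition, we need sources whose slope measures have both a short support and a small density. Heavily biased bits provide them.

**Lemma 13.** *Fix $\omega\in(0,1)$. For all sufficiently small $p>0$, there are $\ell>0$ and $b\colon\mathbb R\to[0,\infty)$ with the following properties.*

*(i) The function $b$ vanishes outside $(0,\ell]$, is continuous and nondecreasing on $(-\infty,\ell]$, and has integral $h(p)$.*

*(ii) As $p\to0$, both $\ell$ and $b(\ell)$ tend to zero.*

*(iii) For every $a\in(0,1-\omega]$, the measure $b(\lambda-a)\,d\lambda$ is the slope measure of a source with $X\sim\mathrm{Bern}(p)$ and at most five values of $Y$.*

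*Proof.* The channel chooses one of three modes independently of $X$ and includes the mode in its output $Y$. With probability $a$ it transmits $X$, with probability $\omega$ it transmits $X\oplus N$, and otherwise it erases. Every representation satisfies

$$
I(Y;U)=aI(X;U)+\omega I(X\oplus N;U).
$$

For $q\in[0,p]$, we can write $X$ as the modulo-two sum of a binary $U$ and an independent $\mathrm{Bern}(q)$ variable. This gives equality in Lemma 11. Therefore

$$
S_{\mathrm{IB}}\big(h(p)-h(q)\big)=a\big[h(p)-h(q)\big]+\omega\big[h(\tfrac14+\tfrac p2)-h(\tfrac14+\tfrac q2)\big],
$$

and the curve is constant for $R\ge h(p)$. Its slope at $R=h(p)-h(q)$ is $a+\omega\varphi(q)$, where

$$
\varphi(q)=\frac{h'(\frac14+\frac q2)}{2h'(q)}\longrightarrow0\qquad(q\downarrow0).
$$

For small $q>0$, we have $\varphi'(q)>0$, and $h'(q)/\varphi'(q)$ is increasing with limit $0$ at $0$ (see Appendix B). The lemma follows by a change of variables, with $\ell=\omega\varphi(p)$ and

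$$
b(\omega\varphi(q))=\frac{h'(q)}{\omega\varphi'(q)},\qquad 0<q\le p. \qquad ∎
$$

We call the functions $b(\cdot-a)$ of Lemma 13 *bumps*. They are bounded and upper semicontinuous.

**Proposition 14.** *Every lower semicontinuous $r\colon(0,1)\to[0,\infty]$ is almost everywhere a countable sum of bumps.*

*Proof.* First consider $z\mathbb 1_{[s,t]}$ with $z>0$ and $0<s<t<1$. Put $\omega=1-t$. Choose $p$ so small that $\ell\le(t-s)/4$ and $b(\ell)\le z/4$, and let $d=4h(p)/(3z)$. Add the bumps with $a=s+jd$, for all integers $j$ with $0\le jd\le t-s-\ell$.

This sum is supported in $[s,t]$. By the monotonicity in Lemma 13(i), it is everywhere at most

$$
b(\ell)+\frac1d\int b\le z.
$$

Its integral is at least $(t-s-\ell)h(p)/d\ge\frac9{16}z(t-s)$. Thus $z\mathbb 1_{[s,t]}$ dominates a finite sum of bumps carrying at least half of its integral.

Now let $r$ be lower semicontinuous, nonnegative, and integrable. It is an increasing limit of nonnegative continuous functions of compact support. It therefore dominates a finite sum of functions $z\mathbb 1_{[s,t]}$ carrying at least half of its integral, and hence a finite sum of bumps carrying at least a quarter. Subtract these bumps. The remainder is again nonnegative and lower semicontinuous. After $n$ repetitions, its integral is at most $(3/4)^n\int r$, which proves the claim for integrable $r$.

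A general $r$ is a countable sum of nonnegative continuous functions of compact support, and each of them can be treated separately. ∎

*Proof of Theorem 3.* If $X\sim\mathrm{Bern}(p)$ is erased with probability $1-\eta$, then $I(Y;U)=\eta I(X;U)$, so the slope measure is $h(p)\delta_\eta$. Each $a_j\delta_{\eta_j}$ is a countable sum of such measures. Together with Proposition 14, this yields binary sources whose slope measures sum to $m_S$. Their product realizes $S$ by Lemmas 7 and 12.

For the last assertion, consider the open set of rates that have a neighborhood of the stated kind. On each of its components, $S$ is either affine throughout or satisfies $S''<0$ throughout. A component of the first type contributes at most an atom to $m_S$. A component of the second type contributes a density that is continuous on an open interval and zero elsewhere, hence lower semicontinuous. Countable sums of nonnegative lower semicontinuous functions are lower semicontinuous, so (2) holds. ∎

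## V. Proof of Theorem 6

For a standard source, the *posterior* of a representation $U$ is the random measure $\Pi=\mathrm P(X\in\cdot\,|U)$. It takes values in the compact metrizable space of probability measures on $\{0,1\}^{\mathbb N}$.

**Proposition 15.** *Let $S$ be the curve of a standard source. Let $U_n$ be representations with $I(X;U_n)\to R<\infty$ and $I(Y;U_n)\to S(R)$. Along a subsequence, their posteriors converge in distribution to the posterior of a representation $U$. The losses*

$$
\Delta_X=R-I(X;U),\qquad\Delta_Y=S(R)-I(Y;U)
$$

*are nonnegative and satisfy $\Delta_Y\le\lambda_\infty\Delta_X$. If $R\le R_\infty$, both vanish.*

*Remark 3.* Mutual information is only lower semicontinuous, which is the wrong direction for $I(Y;U)$. We show that whatever is lost in the limit can be collected arbitrarily many times, by combining representations from far apart in the sequence. The ratio of the two losses is then bounded by the slope at infinity. Comparing with a problem at infinity is the idea behind concentration-compactness [13].

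*Proof of Proposition 15.* We may assume that all rates are finite. Pass to a subsequence along which the laws of the posteriors $\Pi_n$ converge weakly to a law $\rho$. Its barycenter is $\mu$. Thus $\Pi(dx)\rho(d\Pi)$ is the joint law of $X$ and a representation $U=\Pi$, whose posterior is $\Pi$.

For bounded measurable vector-valued $\phi$, the variables $\int\phi\,d\Pi_n$ converge in distribution to $\int\phi\,d\Pi$. This is clear for continuous $\phi$. The general case follows by approximation, because

$$
\mathbb E\Big|\int(\phi-\phi')\,d\Pi_n\Big|\le\|\phi-\phi'\|_{L^1(\mu)}
$$

for all $n$, and likewise for $\Pi$. In particular, the conditional laws of $X^k$ and $Y^k$ converge in distribution. Entropy is bounded and continuous on a finite alphabet, so for every $k$

$$
I(X^k;U_n)\to I(X^k;U),\qquad I(Y^k;U_n)\to I(Y^k;U). \tag{4}
$$

It follows that $\Delta_X,\Delta_Y\ge0$.

Realize $Y,U_1,U_2,\dots$ as conditionally independent given $X$. Fix $\varepsilon>0$ and choose $k$ with $I(X^k;U)\ge I(X;U)-\varepsilon$. By (4), after discarding finitely many indices,

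$$
I(X;U_n|X^k)\le\Delta_X+2\varepsilon. \tag{5}
$$

Let $V$ be any finite tuple of the $U_n$. Its rate is finite, so $I(Y;V)<\infty$, and we can choose $l$ with $I(Y;V|Y^l)\le\varepsilon$. By (4), $I(Y;U_n|Y^l)$ converges to $S(R)-I(Y^l;U)\ge\Delta_Y$. For all large $n$, therefore,

$$
\begin{aligned}
I(Y;U_n|V)&\ge I(Y;U_n|V,Y^l)\\
&=I(Y;U_n,V|Y^l)-I(Y;V|Y^l)\ \ge\ \Delta_Y-2\varepsilon.
\end{aligned}
$$

Selecting distinct indices one at a time, we obtain for each $N$ a tuple $V_N$ of length $N$ with $I(Y;V_N)\ge N(\Delta_Y-2\varepsilon)$. Conditional independence and (5) give

$$
I(X;V_N)\le k+I(X;V_N|X^k)\le k+N(\Delta_X+2\varepsilon).
$$

Hence $S\big(k+N(\Delta_X+2\varepsilon)\big)\ge N(\Delta_Y-2\varepsilon)$. Divide by $N$, let $N\to\infty$, and then let $\varepsilon\to0$. This proves $\Delta_Y\le\lambda_\infty\Delta_X$.

Finally, suppose that $R\le R_\infty$ and $\Delta_X>0$. Since $S'>\lambda_\infty$ on $[0,R)$,

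$$
\Delta_Y\ge S(R)-S(R-\Delta_X)>\lambda_\infty\Delta_X,
$$

a contradiction. Thus $\Delta_X=0$, and then $\Delta_Y=0$. ∎

*Proof of Theorem 6.* By Lemma 9, we may assume that the source is standard. Take a maximizing sequence in (1) whose rates converge to some $R'\le R$. Continuity of $S$ gives $S(R')=S(R)$. Apply Proposition 15 at $R'$. If $\lambda_\infty=0$ or $R\le R_\infty$, then $\Delta_Y=0$, so the limit attains the supremum. Attainment at every $R$ means that $\mathcal R_{\mathrm{IB}}$ is closed. If $I(X;Y)<\infty$, then $S$ is bounded and $\lambda_\infty=0$.

For the converse, $m_S$ consists of an infinite atom at $\lambda_\infty$ and a measure of the form (2) on $(\lambda_\infty,1]$ with total mass $R_\infty$. Realize the latter measure as in Section IV. The slope measure of each component has mass $H(X_i)$, so these entropies sum to $R_\infty$.

Append infinitely many uniform bits, erased with probabilities $1-\eta_j$, where $\eta_j<\lambda_\infty$ and $\eta_j\uparrow\lambda_\infty$. Their contribution $\sum_j(\eta_j-\lambda)_+$ to $F(\lambda)$ is infinite for $\lambda<\lambda_\infty$ and zero otherwise. This is also the contribution of the infinite atom, so the resulting source realizes $S$.

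Suppose that $U$ attains (1) at some $R>R_\infty$. Since $S$ is strictly increasing, $U$ has rate $R$, and it is $\lambda_\infty$-optimal. By (3) and $\sum_iF_i(\lambda_\infty)=F(\lambda_\infty)<\infty$, each $U_i$ is $\lambda_\infty$-optimal for its component. For an appended bit, this forces $I(X_i;U_i)=0$. Now (3) gives $R\le R_\infty$, a contradiction. ∎

## VI. Proof of Theorem 4

By Lemma 9, we can work with a standard source throughout this section.

**Definition 16.** A representation of finite rate is *hard* if there is a function $w$ such that $f(x,u)\in\{0,w(x)\}$ almost everywhere. A measurable set $M$ of inputs is *$\lambda$-exposed* if there is a measurable set $D$ of outputs with

$$
W_x(D)\ge\lambda\ \text{ for a.e. }x\in M,\qquad W_x(D)=0\ \text{ for a.e. }x\notin M.
$$

Countable unions of $\lambda$-exposed sets are $\lambda$-exposed, and a $\lambda$-exposed set is $\eta$-exposed for all $\eta\le\lambda$.

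*Remark 4.* If $S'$ is Lipschitz on no interval, we will find a hard optimizer at every slope just below $\lambda_0$. The inputs ruled out by such an optimizer form exposed sets. Strong concavity forces the small exposed sets to grow continuously in measure as the slope decreases. A continuous chain of exposed sets yields an unbounded amount of information at a slope close to $\lambda_0$, which contradicts $\lambda_\infty<\lambda_0$.

To measure the distance from hardness, put $\psi(s,t)=\min\{s,t,|s-t|\}$ and

$$
\Gamma(U)=\iiint\psi\big(f(x,u),f(x,u')\big)\,\mu(dx)\,\nu(du)\,\nu(du').
$$

Then $U$ is hard if and only if $\Gamma(U)=0$.

**Lemma 17.** *If $U$ is $\lambda$-optimal with $0<\lambda\le1$, then for all sufficiently small $\varepsilon>0$,*

$$
F(\lambda-\varepsilon)-F(\lambda)-\varepsilon I(X;U)\ge\frac{\Gamma(U)^4}{512}\,\varepsilon^2.
$$

*Proof.* Abbreviate $f=f(x,u)$ and $f'=f(x,u')$, and define

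$$
\chi(x,u)=\int\operatorname{sgn}(f-f')\,f'\,\nu(du').
$$

Then $|\chi|\le1$. Exchanging $u$ and $u'$ shows that $\mathbb E[\chi(X,U)|X]=0$ and

$$
a:=\mathbb E[\chi(X,U)\log f(X,U)]=\frac12\iiint ff'\,\Big|\log\frac f{f'}\Big|\,d\mu\,d\nu\,d\nu,
$$

where the integrand is zero if $ff'=0$. For every $\theta>0$,

$$
\psi(s,t)\le\theta+\frac{st\,|\log(s/t)|}\theta.
$$

Indeed, this is trivial if $\min\{s,t\}\le\theta$, and otherwise it follows from $|s-t|\le\max\{s,t\}\,|\log(s/t)|$. Integrating and optimizing over $\theta$ gives $\Gamma(U)^2\le8a$.

For $|t|\le\frac12$, let $U_t$ have conditional density $f\cdot(1+t\chi)$ with respect to $\nu$. Put $b=\mathbb E[\chi(X,U)\log g(Y,U)]$. Lemma 10 and the inequality $(1+z)\ln(1+z)\le z+z^2$ yield

$$
I(X;U_t)\le I(X;U)+ta+2t^2,\qquad I(Y;U_t)\ge I(Y;U)+tb.
$$

Since $U$ is $\lambda$-optimal and $t$ can have either sign, $b=\lambda a$. Using $U_t$ at slope $\lambda-\varepsilon$ now gives

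$$
F(\lambda-\varepsilon)\ge F(\lambda)+\varepsilon I(X;U)+\varepsilon ta-2t^2.
$$

For $t=\varepsilon a/4$, the last two terms sum to $\varepsilon^2a^2/8\ge\varepsilon^2\Gamma(U)^4/512$. ∎

**Lemma 18.** *In Proposition 15, if $\Delta_X=0$, then $\Gamma(U_n)\to\Gamma(U)$ along the subsequence.*

*Proof.* Let $f_k(x,u)$ be the average of $f(\cdot,u)$ over the cylinder of length $k$ containing $x$. Define $\Gamma_k$ in the same way as $\Gamma$, with $f_k$ in place of $f$. Since $\psi$ is homogeneous,

$$
\Gamma_k(U)=\mathbb E\sum_C\psi\big(\Pi(C),\Pi'(C)\big),
$$

where $C$ ranges over these cylinders and $\Pi'$ is an independent copy of the posterior. Thus $\Gamma_k(U_n)\to\Gamma_k(U)$.

The function $\psi$ is 1-Lipschitz in each argument. Pinsker's inequality therefore gives, for every representation of finite rate,

$$
|\Gamma(U)-\Gamma_k(U)|\le2\|f-f_k\|_{L^1(\mu\times\nu)}\le2\sqrt{2I(X;U|X^k)}.
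$$

By (4) and $\Delta_X=0$, we have $I(X;U_n|X^k)\to I(X;U|X^k)$. This limit tends to zero as $k\to\infty$. ∎

**Lemma 19.** *If $U$ is $\lambda$-optimal with $0<\lambda\le1$, then $Z_u=\{x:f(x,u)=0\}$ is $\lambda$-exposed for $\nu$-almost every $u$.*

*Proof.* Let $D_u=\{y:g(y,u)=0\}$. For almost every $u$,

$$
\int W_x(D_u)f(x,u)\,\mu(dx)=\int_{D_u}g(y,u)\,\mu_Y(dy)=0.
$$

Thus $W_x(D_u)=0$ for almost every $x\notin Z_u$. It remains to show that $W_x(D_u)\ge\lambda$ almost everywhere on $\{f=0\}$.

If this fails, then for some $\theta\in(0,\lambda)$ the set

$$
E=\big\{(x,u):f(x,u)=0,\ \ W_x\{y:g(y,u)<\theta\}\le\lambda-\theta\big\}
$$

has measure $\kappa>0$ under $\mu\times\nu$. Put $e(x)=\nu\{u:(x,u)\in E\}$. For small $t>0$, apply Lemma 10 with

$$
\tilde f=(1-te(x))f+t\mathbb 1_E,\qquad\tilde g=(1-t)g+t.
$$

Since $f=0$ on $E$,

$$
I(X;\tilde U)\le I(X;U)+\kappa t\log t+O(t).
$$

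Off $E$, we use $\tilde g\ge(1-t)g$. On $E$, we use $\tilde g\ge t$ where $g<\theta$ and $\tilde g\ge\theta$ elsewhere, which gives

$$
\int\log\tilde g(y,u)\,W_x(dy)\ge(\lambda-\theta)\log t+\log\theta.
$$

Consequently,

$$
I(Y;\tilde U)\ge I(Y;U)+(\lambda-\theta)\kappa t\log t-O(t).
$$

The quantity $I(Y;\cdot)-\lambda I(X;\cdot)$ has therefore increased by at least $\theta\kappa t\log(1/t)-O(t)$. This is positive for small $t$, contradicting optimality. ∎

The next two lemmas turn exposed sets into lower bounds on the curve.

**Lemma 20.** *Let $U$ be $\lambda$-optimal and let $M$ be $\eta$-exposed. Assume that $\mathrm P(X\in M|U=u)=\delta$ for almost every $u$ in a set $G$. Then, for $0\le\tau\le1$,*

$$
F(\tau)-F(\lambda)-(\lambda-\tau)I(X;U)\ge\nu(G)\big[(\eta-\tau)\delta-(1-\tau)\delta^2\big].
$$

*Proof.* Put $V=0$ if $U\notin G$. If $U\in G$, put $V=1$ when $X\in M$, and otherwise let $V$ be an independent fair bit. Let $d=1-h(\frac{1+\delta}2)$. This is a power series in $\delta^2$ with nonnegative coefficients that sum to one and with no constant term, so $d\le\delta^2$.

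Condition on $U=u\in G$. Then $H(V)=1-d$ and $H(V|X)=1-\delta$. Let $D$ be the output set associated with $M$. The event $Y\in D$ has conditional probability at least $\eta\delta$ and almost surely implies $V=1$. Hence $H(V|Y)\le1-\eta\delta$, and

$$
I(X;V|U=u)=\delta-d,\qquad I(Y;V|U=u)\ge\eta\delta-d.
$$

Using the representation $(U,V)$ at slope $\tau$ proves the claim. ∎

**Lemma 21.** *Let $\varepsilon>0$. Assume that for every $N$ there are $\eta$-exposed sets $M_1\subseteq\dots\subseteq M_N$ with $\mu(M_i)=i\varepsilon/N$. Then $\lambda_\infty\ge\eta$.*

*Proof.* Let $D_i$ be the associated output sets. Put $V=\min\{i:X\in M_i\}$, with $V=0$ if there is no such $i$. Then $H(V)\le1+\varepsilon\log N$.

Given $V\ne0$, the variable $V$ is uniform on $N$ values. The estimate $\min\{i:Y\in D_i\}$ is then correct with probability at least $\eta$. Fano's inequality gives

$$
I(Y;V)\ge\varepsilon\,I(Y;V|V\neq0)\ge\varepsilon(\eta\log N-1).
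$$

Thus $S(1+\varepsilon\log N)\ge\varepsilon(\eta\log N-1)$. Let $N\to\infty$. ∎

*Proof of Theorem 4.* Suppose that $S'$ is Lipschitz on no subinterval of $[0,R_0]$. Since $S$ is strictly concave there, $R_\infty\ge R_0$. Choose $\lambda_1$ such that

$$
\lambda_\infty\le S'(R_0/2)<\lambda_1<\lambda_0,\qquad\gamma:=1-\lambda_1<c/2.
$$

For $\lambda\in[\lambda_1,\lambda_0]$, the function $S(R)-\lambda R$ has a unique maximizer $R_\lambda\in[0,R_0/2]$. By strong concavity, $\lambda\mapsto R_\lambda$ is nonincreasing and $1/c$-Lipschitz. It vanishes exactly at $\lambda_0$, and $F'(\lambda)=-R_\lambda$. Thus, for $\lambda_1\le\tau\le\lambda\le\lambda_0$,

$$
F(\tau)-F(\lambda)-(\lambda-\tau)R_\lambda=\int_\tau^\lambda(R_t-R_\lambda)\,dt\le\frac{(\lambda-\tau)^2}{2c}. \tag{6}
$$

A representation is $\lambda$-optimal exactly when $I(X;U)=R_\lambda$ and $I(Y;U)=S(R_\lambda)$. Such representations exist by Theorem 6.

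*Step 1: Every $\lambda\in(\lambda_1,\lambda_0)$ has a hard $\lambda$-optimal representation.* The essential infimum of $|dR_\lambda/d\lambda|$ is zero on every subinterval. Otherwise, $\lambda\mapsto R_\lambda$ would have a Lipschitz inverse on an open interval, and this inverse would be $S'$.

We can therefore choose points of differentiability $t_n\to\lambda$ at which the derivative tends to zero. Let $U_n$ be $t_n$-optimal. Lemma 17 and the equality in (6) give

$$
\Gamma(U_n)^4\le256\,\Big|\frac{dR_t}{dt}(t_n)\Big|\longrightarrow0.
$$

Apply Proposition 15 at $R_\lambda\le R_\infty$. The limit $U$ is $\lambda$-optimal, and it is hard by Lemma 18.

*Step 2: A bound for small exposed sets.* Fix $\pi_0$ with $\max\{\frac12,2\gamma/c\}<\pi_0<1$, and put

$$
K=\frac1{\sqrt{2c\pi_0\gamma}-2\gamma}>0,\qquad\delta_0=\frac{\lambda_0-\lambda_1}{8\gamma}.
$$

Choose $\lambda_2\in[\frac{\lambda_0+\lambda_1}2,\lambda_0)$ so close to $\lambda_0$ that

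$$
K(\lambda_0-\lambda_2)\le\delta_0,\qquad R_{\lambda_2}\le(1-\pi_0)\delta_0. \tag{7}
$$

Consider the setting of Lemma 20 with $\lambda_2\le\eta\le\lambda\le\lambda_0$, $\nu(G)\ge\pi_0$, and $\delta\le2\delta_0$. We claim that

$$
\delta\le K(\lambda-\eta). \tag{8}
$$

Take $\tau=\eta-2\gamma\delta$. Then $\tau\ge\lambda_1$, so $1-\tau\le\gamma$. Lemma 20 and (6) give

$$
\pi_0\gamma\delta^2\le\frac{(\lambda-\eta+2\gamma\delta)^2}{2c}.
$$

Taking square roots proves (8).

*Step 3: There is a largest small exposed set.* The constant representation is $\lambda_0$-optimal. Apply (8) to it, with $\nu(G)=1$. For $\eta\in[\lambda_2,\lambda_0]$, every $\eta$-exposed set of measure at most $2\delta_0$ then has measure at most $K(\lambda_0-\eta)\le\delta_0$.

The $\eta$-exposed sets of measure at most $\delta_0$ are therefore closed under finite unions, and hence under countable unions. One of them, denoted by $M_\eta$, contains all the others up to null sets. The sets $M_\eta$ increase as $\eta$ decreases, and

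$$
\mu(M_\eta)\le K(\lambda_0-\eta). \tag{9}
$$

*Step 4: The function $\eta\mapsto\mu(M_\eta)$ is continuous.* Let $\lambda_2\le\eta\le\lambda<\lambda_0$, and let $U$ be hard and $\lambda$-optimal. Since $\int f(x,u)\,\nu(du)=1$, the function in Definition 16 is

$$
w(x)=\frac1{\nu\{u:f(x,u)>0\}}\ge1.
$$

It follows that

$$
\int\mu(Z_u)\,\nu(du)=\int\Big(1-\frac1w\Big)d\mu\le\int\log w\,d\mu=R_\lambda.
$$

By (7) and Markov's inequality, the set $G=\{u:\mu(Z_u)\le\delta_0\}$ satisfies $\nu(G)\ge\pi_0$.

For almost every $u\in G$, Lemma 19 gives $Z_u\subseteq M_\lambda\subseteq M_\eta$ up to null sets. Hence $f(\cdot,u)=w$ almost everywhere outside $M_\lambda$, and

$$
\mathrm P(X\in M_\eta|U=u)=1-\int_{M_\eta^{\mathrm c}}w\,d\mu=:\delta
$$

does not depend on $u$. Since $\nu(G)\delta\le\mu(M_\eta)\le\delta_0$, we have $\delta\le2\delta_0$. Thus (8) applies and yields

$$
\mu(M_\eta)-\mu(M_\lambda)\le\int_{M_\eta\setminus M_\lambda}w\,d\mu\le\delta\le K(\lambda-\eta).
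$$

Together with (9), this shows that $\mu(M_\eta)$ is continuous on $[\lambda_2,\lambda_0]$ and vanishes at $\lambda_0$.

*Step 5: The contradiction.* Let $\varepsilon=\mu(M_{\lambda_2})$. If $\varepsilon=0$, then Step 4 with $\lambda=\lambda_2$ gives $f(\cdot,u)=w$ almost everywhere for almost every $u\in G$. Then $\int w\,d\mu=1$, so $w=1$ almost everywhere and $R_{\lambda_2}=0$, which is false. Hence $\varepsilon>0$.

The sets $M_\eta$ are nested up to null sets, all are $\lambda_2$-exposed, and their measures take every value in $[0,\varepsilon]$. Lemma 21 gives $\lambda_\infty\ge\lambda_2$. This contradicts $\lambda_\infty<\lambda_1<\lambda_2$. ∎

*Proof of Corollary 5.* (i) Let $q_1,q_2,\dots$ enumerate the rationals in $[0,1]$, and put

$$
v(t)=1+\sum_{n\ge1}2^{-n}\log\frac1{|t-q_n|},\qquad0\le t\le1.
$$

Then $v\ge1$, the function $v$ lies in $L^p$ for every $p<\infty$, and it is essentially unbounded on every interval. Define a curve by $S(0)=0$ and

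$$
S'(R)=\Big(1-\int_0^{\min\{R,1\}}v(t)\,dt\Big)_+.
$$

Hölder's inequality shows that $S'$ is Hölder continuous of every order below one. Let $R_0$ be the first zero of $S'$. The concavity hypothesis of Theorem 4 holds with $\lambda_0=1$ and $c=1$, but $S'$ is Lipschitz on no subinterval of $[0,R_0]$. Hence $S$ is not realizable.

(ii) If $r\ge z>0$ almost everywhere on an open interval $J$, apply Theorem 3 to the curve with slope measure $z\mathbb 1_J(\lambda)\,d\lambda$.

Conversely, let $S\ne0$ be realizable with $m_S\le r(\lambda)\,d\lambda$, and let $R_0>0$ be the total mass of $m_S$. For $0\le R<R'<R_0$,

$$
R'-R\le m_S\big([S'(R'),S'(R)]\big)\le\tfrac12\big(S'(R)-S'(R')\big).
$$

Since $\lambda_0>0$, Theorem 4 applies with $c=2$. Thus $S'$ is strictly decreasing and $L$-Lipschitz on some open interval $J\subset(0,R_0)$. Every Borel set $B\subseteq S'(J)$ then satisfies $\operatorname{Leb}(B)\le L\,m_S(B)$. Hence $r\ge1/L$ almost everywhere on the interval $S'(J)$. ∎

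## Appendix

### A. Reduction to a Standard Source

We prove Lemma 9. Quantizing a representation preserves the Markov chain and does not increase the rate. By the definition of mutual information, there is therefore a countable family of finite-valued representations $U_n$ that suffices to approach the supremum in (1) at every rational $R$.

For each $n$, choose a sequence of finite quantizations of $Y$ whose mutual information with $U_n$ tends to $I(Y;U_n)$. Let $\tilde Y$ list the indicators of all their cells. Let $\tilde X$ list the binary digits of all the conditional probabilities $\mathrm P(U_n=u|X)$. Then $(\tilde Y,\tilde X)$ is a standard source.

Since $\mathrm P(U_n=u|X,Y)$ is a function of $\tilde X$, each $U_n$ is a representation for this source. Moreover, $I(\tilde X;U_n)\le I(X;U_n)$ and $I(\tilde Y;U_n)=I(Y;U_n)$. The new curve thus dominates the original curve at rational rates, and by continuity at all rates.

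Conversely, a representation of the standard source is given by a Markov kernel from $\tilde X$. Since $\tilde X$ is a function of $X$, the same kernel defines a representation $U$ of the original source, with

$$
I(X;U)=I(\tilde X;U),\qquad I(Y;U)\ge I(\tilde Y;U).
$$

This proves both the equality of the curves and the statement about attainment.

### B. Shape of the Bumps

Write $\varphi=n/h'$, where $n(q)=\frac12h'(\frac14+\frac q2)$ is smooth and positive in a neighborhood of $0$. Using $h''(q)=-\log e/(q(1-q))$, we obtain

$$
\frac{h'(q)}{\varphi'(q)}=q\,h'(q)^3z(q),\qquad z(q)=\frac{1-q}{n(q)\log e+q(1-q)n'(q)h'(q)}.
$$

As $q\downarrow0$, we have $h'(q)\sim\log(1/q)$, the function $z$ has a finite positive limit, and $z'(q)=O(\log(1/q))$. Thus $\varphi'(q)>0$ for small $q$, and $h'(q)/\varphi'(q)\to0$. The logarithmic derivative of this ratio is

$$
\frac1q+\frac{3h''(q)}{h'(q)}+\frac{z'(q)}{z(q)}=\frac{1+o(1)}q,
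$$

which is positive for small $q$.
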